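# The Price of Constraints in Model-Free Average-Reward Reinforcement Learning with Aggregated Q-Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies average-reward Constrained Markov Decision Processes (CMDPs) whose state-action pairs are grouped into $d$ cells. The only structural assumption is that the reward and utility Q-functions of one feasible policy are constant on cells. For a known horizon $K$ and Q-functions of span at most one, we study the minimax value of the larger of the constraint violation and the regret against that policy. Without constraints, it is $\tilde\Theta(\min\{K,d^{1/3}K^{2/3},d\sqrt K\})$. With $m$ constraints, where $C\log^2K\le m\le\mathrm{polylog}\,K$, it is
$$\tilde\Theta\big(\min\{K,\ d^{1/4}K^{3/4},\ d\sqrt K\}\big).$$
Constraints therefore make learning polynomially harder at intermediate horizons. A single constraint already raises the exponent above $2/3$ (we prove a very small increase), and a polynomial-time algorithm keeps it at most $5/7$. The $d\sqrt K$ rate is attained by an exponential-time algorithm. If a strictly feasible policy satisfies the same assumption, our algorithms achieve zero violation after an initial phase.

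## Introduction

A CMDP (Altman 1999) asks an agent to maximize reward while keeping long-run utilities above given thresholds. Model-free methods are attractive for this problem because value functions can be simple when the system is not. Triple-QA (Wei, Liu, and Ying 2022) introduced this approach to regret minimization in average-reward CMDPs. It acts greedily on a weighted sum of a reward table and a utility table, with a stated guarantee of $\tilde O(\sqrt{SA}K^{5/6})$ regret and zero violation. Its authors asked whether $\sqrt K$ regret is possible.

Later work obtained faster rates by using the structure of the transitions. For tabular CMDPs, (Chen, Jain, and Luo 2022) and (Yu, Bae, and Lee 2026) achieve $\tilde O(\sqrt K)$ by estimating the kernel, the latter in polynomial time. (Ghosh, Zhou, and Shroff 2023; Yu, Baek, and Lee 2026) assume a linear kernel. Without constraints, (Zhang and Xie 2023) improve the $K^{2/3}$ rate of optimistic Q-learning (Wei et al. 2020) to $\sqrt K$, with a bound polynomial in the number of states.

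The optimism argument of Triple-QA asks for much less. It uses the Bellman equation of one comparator policy, and that equation still makes sense when a table entry is shared by many state-action pairs with different dynamics. Without constraints, such aggregation is studied in (Dong, Van Roy, and Zhou 2022), where the rate is $K^{4/5}$, or $K^{2/3}$ for a known horizon. Related $\sqrt K$ bounds are known for unconstrained episodic problems with adversarial transitions (Appel and Kosoy 2025; Liu et al. 2026). These results leave the following question open:

*If the tables can represent the Q-functions of one good policy, and nothing else is assumed, how fast can a CMDP be learned, and what do the constraints cost?*

Table 1 summarizes our answer. For a fixed number of constraints, $\sqrt K$ regret and violation are possible with no dependence on the number of states. However, $\sqrt{dK}$ is impossible, and at intermediate horizons the exponent depends on the number of constraints. For example, when $d=\sqrt K$ the rate is $K^{5/6}$ with no constraint, between $K^{5/6+c}$ and $K^{6/7}$ with one, and $K^{7/8}$ with $C\log^2K$ constraints.

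| Constraints | Horizon | Lower bound | Upper bound | Computation |
|---|---|---|---|---|
| $m=0$ | $d\le K\le d^4$ | $d^{1/3}K^{2/3}$ | $d^{1/3}K^{2/3}$ | polynomial |
| $m=1$ | $d\le K\le d^3$ | $d^{1/3-c_0}K^{2/3+c_0}$ | $d^{2/7}K^{5/7}$ | polynomial |
| $m\ge C\log^2K$ | $d\le K\le d^3$ | $d^{1/4}K^{3/4}$ | $d^{1/4}K^{3/4}$ | polynomial, $O(d+m)$ memory |
| any $m$ | $K\ge d^4$ | $d\sqrt K$ | $d\sqrt{(m+1)K}$ | exponential |

Table 1: Bounds proved in this paper for span one. Throughout, $c,c_0,C$ are positive absolute constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors, as does the table. The upper bound in the first row is the known rate of optimistic Q-learning.

Our lower bounds start from the sleeping-bandit construction of (Kleinberg, Niculescu-Mizil, and Sharma 2010), which repeatedly hides a good arm and then removes it. A bounded span limits how often this can be done. The new observation is that constraints permit many more repetitions, because the exchange rate between objectives can move as a martingale that the agent cannot exploit.

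## Preliminaries

A CMDP has a finite state space of arbitrary size, a finite action set at each state, a kernel $p$, and thresholds $\rho_1,\dots,\rho_m\in[0,1]$. Let $n=m+1$, and collect the reward and utilities in the payoff vector
$$z(s,a)=(r,g_1,\dots,g_m)(s,a)\in[0,1]^n,$$
indexed by $0,\dots,m$. A map $\phi$ assigns each state-action pair a *cell* in $[d]$.

At step $k$, the agent observes $s_k$ and the cells of the available actions. These cells form a set $\mathcal A_k\subseteq[d]$. The agent takes an action with cell $j_k\in\mathcal A_k$ and receives $z_k$. It has no simulator, no resets, and no description of unvisited states.

**Definition 1.** A stationary randomized policy $\pi$ is *representable* if there are $J^\pi\in[0,1]^n$ and $Q:[d]\to[0,\kappa]^n$ such that, for all $(s,a)$,
$$J^\pi+Q(\phi(s,a))=z(s,a)+\mathbb E_{s'\sim p(\cdot|s,a),\,a'\sim\pi(\cdot|s')}\,Q(\phi(s',a')).\tag{1}$$

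Summing (1) along a trajectory shows that $J^\pi$ is the vector of long-run averages of $\pi$. The agent knows $K$, $d$, $\rho$ and the span bound $\kappa\ge1$.

**Assumption 1.** *Some representable policy $\pi$ satisfies $J^\pi_i\ge\rho_i$ for $i=1,\dots,m$.*

For any such $\pi$, define
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(J_0^\pi-z_k(0)\big),\qquad \mathrm{Violation}(K)=\max_{1\le i\le m}\sum_{k=1}^K\big(\rho_i-z_k(i)\big).$$
The violation is zero when $m=0$. If an optimal policy is representable, this is the usual regret. The tabular setting is the case $d=SA$. Competing with policies whose values can be represented follows (Weisz et al. 2021).

The next assumption is used only to obtain zero violation.

**Assumption 2** (Slater's Condition). *Some representable policy $\pi'$ satisfies $J_i^{\pi'}\ge\rho_i+\delta$ for $i=1,\dots,m$, where $\delta\in(0,1]$ is unknown.*

For $\kappa=1$, the minimax rate is
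$$\mathcal R(m,d,K)=\inf_{\text{algorithm}}\ \sup_{\text{CMDP},\,\phi,\,\pi}\ \mathbb E\max\{\mathrm{Regret}(K),\mathrm{Violation}(K)\},$$
where the supremum is over instances satisfying Assumption 1.

## A Primal-Dual Algorithm with Three Learners

The algorithm consists of *runs*. A run has a target $\hat J\in[0,1]^n$, a freshly initialized learner, and its own clock $k=1,2,\dots$. It maintains virtual queues and normalized multipliers
$$Z_1=0,\qquad Z_{k+1}=Z_k+\hat J-z_k,\qquad \lambda_k(i)=\frac{e^{\theta Z_k(i)}}{\sum_l e^{\theta Z_k(l)}}.$$
The learner chooses $j_k$ and receives the scalar payoff
$$y_k=\lambda_k\cdot(z_k-\hat J)+1/K.$$
The run *fails* and stops when some queue exceeds
$$R=E+1+\theta K/2+(\log n)/\theta,$$
where $E$ and $\theta$ depend on the learner. Set $V=(1+\log_2K)^2(R+2)+1$.

**Algorithm 1** (stopped after $K$ steps in total)

1. *Safety phase, used only under Assumption 2.* Set $\hat\delta=1$. Execute runs with reward target $0$ and utility targets $\min\{1,\rho_i+\hat\delta\}$, halving $\hat\delta$ after each failure. End the phase once the total of $z_k(i)-\rho_i$ over the phase is at least $V$ for every $i\ge1$.
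2. *Main phase.* Take one arbitrary step and set $U=1$. For $T=1,2,4,\dots$, play an epoch of $T$ steps as follows.
   - Set $\Delta=1/T$.
   - Execute runs with target $(\hat r,\rho)$, where $\hat r=\max\{U-\Delta,0\}$. After each failure, set $U\leftarrow\hat r$ and $\Delta\leftarrow2\Delta$.

To describe the learners, let $\gamma=2\kappa\theta$ and $\mathcal V=([0,\kappa]\cap K^{-1}\mathbb Z)^n$. Learners A and B maintain an optimistic table $w_k$, choose $j_k\in\arg\max_{j\in\mathcal A_k}w_k(j)$, and form
$$Y_k=y_k+\max_{j\in\mathcal A_{k+1}}w_k(j).$$
Each has an accuracy $\epsilon$ and uses $H=5\kappa^2\log(25dK^3)/\epsilon$.

**Learner A (any $m$).** Initialize $u(j)=\kappa$ and use $w_k(j)=\min\{\kappa,u(j)+\gamma k\}$. Divide the visits to each cell into stages of $B=\lceil H/\epsilon\rceil$ visits, in the spirit of (Zhang, Zhou, and Ji 2020). When a stage of cell $j$ ends, replace $u(j)$ by $2\epsilon$ plus the stage average of $Y_k-\gamma k$. The parameters are
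$$\epsilon=(\kappa^3d/K)^{1/4},\qquad\theta=\epsilon^3/(\kappa^3d),\qquad E=dB(4\kappa+\gamma K)+3\epsilon K+\gamma K+\kappa.$$

**Learner B ($m\le1$).** Write $\lambda_k=(1-x_k,x_k)$. Identify $v\in\mathcal V$ with the affine function $v[x]=((1-x)v(0)+xv(1))/\kappa$, whose slope is $b(v)\in[-1,1]$. For $m=0$, use $x_k=0$ and $v[x]=v/\kappa$.

Each cell keeps a set $\mathcal V_j$, initially $\mathcal V$, and $w_k(j)=\max_{v\in\mathcal V_j}\lambda_k\cdot v$. Let $v_k$ attain $w_k(j_k)$. Define
$$h_\zeta(v)=v[\zeta]-b(v)^2/2.$$
Step $k$ receives the *label* $(j_k,\zeta,i)$, where $\zeta$ is a multiple of $\eta$ nearest to $x_k+b(v_k)$ and $i=\lfloor h_\zeta(v_k)/\eta^2\rfloor$. This labeling adapts the approximation of convex bodies in (Dudley 1974).

The *score* of a label is the sum of $w_k(j_k)-Y_k-3\epsilon$ over its steps. When the score of $(j,\zeta,i)$ exceeds $H$, delete from $\mathcal V_j$ every $v$ with $h_\zeta(v)\ge i\eta^2$. The run also fails if a set becomes empty. The parameters are
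$$\eta=(d/K)^{1/(m+6)},\qquad\epsilon=\kappa\eta^2,\qquad\theta=(\kappa K)^{-1/2},$$
$$E=25d\eta^{-m-2}(H+4\kappa)+3\epsilon K+\gamma K+\kappa.$$

**Learner C (any $m$).** Keep a weight $\mu_k(f)$ for each table $f\in\mathcal V^d$, starting from $\mu_1(f)=1$. At step $k$, let $c_f(l)=M-\lambda_k\cdot f(l)$. For $w\in(0,\infty)^d$, define
$$\Psi_k(w)=\sum_f\mu_k(f)\max_{l\in[d]}\frac1{w_lc_f(l)},\qquad N_j(w)=2\sum_lw_l-w_j.$$
Choose $j_k\in\mathcal A_k$ and $w$ to minimize $\Psi_k(w)N_{j_k}(w)$, scaled so that $N_{j_k}(w)=1$. The optimality conditions supply distributions $a_f$, supported on the maximizing cells of $f$, such that
$$\sum_f\frac{\mu_k(f)a_f(l)}{w_lc_f(l)}=\Psi_k(w)\,w_l\,(2-\mathbb I\{l=j_k\})\quad\text{for all }l.\tag{2}$$
After the transition, update
$$\mu_{k+1}(f)=\mu_k(f)\Big(1-a_f(j_k)+\frac{a_f(j_k)}{e_f}\Big),\qquad e_f=\frac{\min_{l\in\mathcal A_{k+1}}c_f(l)-y_k}{c_f(j_k)}.$$
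With $\Lambda=\log(2K^2|\mathcal V|^d)$, the parameters are
$$M=\sqrt{\kappa K/(d\Lambda)},\qquad\theta=(\kappa dK)^{-1/2},\qquad E=2dM\Lambda+24\kappa K/M+4d\gamma K.$$

Equation (2) assigns about a $1/d$ share of the weight to every cell, and only tables assigned to the played cell are tested. This combines specialist updates (Freund et al. 1997), the balanced queries used for contraction maps in (Chen, Li, and Yannakakis 2024), and testing by betting as in (Appel and Kosoy 2025).

We now state the main results.

**Theorem 1.** *Suppose Assumption 1 holds. With probability at least $1-1/K$, Algorithm 1 without the safety phase has regret and violation $\tilde O(R)$, where*
$$R=\begin{cases}\tilde O\big((\kappa^3d)^{1/4}K^{3/4}\big)&\text{for Learner A},\\ \tilde O\big(\kappa d^{1/3}K^{2/3}\big)&\text{for Learner B and }m=0,\\ \tilde O\big(\kappa d^{2/7}K^{5/7}\big)&\text{for Learner B and }m=1,\\ \tilde O\big(d\sqrt{\kappa(m+1)K}\big)&\text{for Learner C}.\end{cases}$$
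*If Assumption 2 also holds and the safety phase is used, then with the same probability $\mathrm{Regret}(K)=\tilde O(R/\delta)$, and $\mathrm{Violation}(k)\le0$ for all $K_0\le k\le K$, where $K_0=\tilde O(R/\delta)$.*

**Theorem 2.** *There are absolute constants $c,c_0,C>0$ such that, whenever $\min\{d,K\}\ge C$:*

*(a) for $m\ge0$, $\ \mathcal R(m,d,K)\ge c\min\{K,\ d^{1/3}K^{2/3},\ d\sqrt K\}$;*

*(b) for $m\ge1$, $\ \mathcal R(m,d,K)\ge c\min\{K,\ d^{1/3-c_0}K^{2/3+c_0},\ d\sqrt K\}$;*

*(c) for $m\ge C\log^2K$, $\ \mathcal R(m,d,K)=\tilde\Omega\big(\min\{K,\ d^{1/4}K^{3/4},\ d\sqrt K\}\big)$.*

*The hard instances are communicating. With one more constraint than the stated minimum, each bound holds for the expected violation alone, on instances where $\pi$ is an optimal policy.*

Our proof certifies only $c_0>10^{-11}$. Combining the theorems gives the rates in the abstract.

**Corollary 3.** *Let $\min\{d,K\}\ge C$. Then $\mathcal R(0,d,K)=\tilde\Theta(\min\{K,d^{1/3}K^{2/3},d\sqrt K\})$. If $C\log^2K\le m\le\mathrm{polylog}\,K$, then $\mathcal R(m,d,K)=\tilde\Theta(\min\{K,d^{1/4}K^{3/4},d\sqrt K\})$.*

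## Proof of the Main Theorems

### Notations

We write $\mathbb E_k$ for expectation given the history through the action at step $k$, and $\mathbf 1$ for the all-ones vector. A target is *valid* if $\hat J\le J^\pi$ coordinatewise for a representable $\pi$. We may assume $\epsilon\le1$ for Learner A, $\eta\le1$ for Learner B, and $M\ge6\kappa$ for Learner C. Otherwise the claimed rate is $\Omega(K)$ and there is nothing to prove. Lemmas 4–6 are proved in the supplementary materials.

### Regret Analysis

**Lemma 4.** *Consider a run with a valid target, started after any history. With probability at least $1-K^{-2}$, we have $-\sum_{k\le t}y_k\le E$ at every step $t\le K$ of the run, and no set of Learner B becomes empty.*

By Hoeffding's lemma, $\log\sum_ie^{\theta Z_k(i)}$ increases in step $k$ by at most $\theta\lambda_k\cdot(\hat J-z_k)+\theta^2/2$. Hence
$$\max_iZ_{t+1}(i)\le\frac{\log n}\theta+\frac{\theta K}2+1-\sum_{k\le t}y_k.$$
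On the event of Lemma 4, the right side is at most $R$. There are at most $K$ runs, so with probability at least $1-1/K$ no run with a valid target fails. We work on this event. Substituting the parameters into $R$ gives the four orders in Theorem 1.

In the main phase, a failure implies $\hat r>J_0^\pi\ge0$. Thus $U\ge J_0^\pi$ always, each failure lowers $U$ by exactly $\Delta$, and no failure occurs once $\Delta\ge1$. The phase therefore has at most $(1+\log_2K)^2$ runs. In each run, every queue stays at most $R+1$.

It remains to compare the targets with $J_0^\pi$. Let $\hat r_k$ be the target at step $k$ of the main phase, with $\hat r_1=1$, and consider
$$W_t=tU-\sum_{k\le t}\hat r_k,\qquad W_1=0.$$
Fix a time in an epoch of length $T$, and let $\Delta$ be its current decrement. The steps of the epoch have increased $W$ by at most $T\Delta$. Its failures have lowered $U$ by $\Delta-1/T$ in total. They occurred at times $t\ge T$, so they have decreased $W$ by at least $T\Delta-1$. Each epoch therefore adds at most one to $W$, and
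$$\sum_{k\le t}(J_0^\pi-\hat r_k)\le W_t\le1+\log_2K.$$
Adding the queues of all runs and the first step, the regret and violation of the main phase are at most $V$ at all times. This proves the first claim of Theorem 1.

### Constraint Violation Analysis

Under Assumption 2, a safety-phase target is valid once $\hat\delta\le\delta$. So $\hat\delta\ge\delta/2$ throughout, and there are at most $2+\log_2(1/\delta)$ runs. After $k$ steps of this phase, every utility surplus is at least
$$k\delta/2-(R+1)\big(2+\log_2(1/\delta)\big).$$
The phase thus ends within $K_0=\tilde O(R/\delta)$ steps and contributes at most $K_0$ regret. It leaves a surplus of at least $V$ in every constraint, and the main phase uses at most $V$. This completes the proof of Theorem 1. □

### Lower Bound Analysis

All three lower bounds come from one geometric object.

**Definition 2.** An *$(n,L,\Gamma)$-ladder*, with $0<\Gamma\le1$, consists of a random length $1\le\ell\le L$, random vectors $q_1,\dots,q_\ell\in[-1,1]^n$, and random probability vectors $\lambda_1,\dots,\lambda_\ell,\lambda_\infty\in\mathbb R^n$, such that
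$$\lambda_i\cdot(q_i-q_k)\ge\Gamma\quad\text{for }i<k\le\ell,\tag{3}$$
$$\mathbb E[\lambda_\infty\mid\ell\ge i,\lambda_1,\dots,\lambda_i]=\lambda_i.\tag{4}$$

In phase $i$ of the hard instance, the agent may exchange objectives at prices $\lambda_i$. Condition (3) allows a new good arm to be hidden in each phase while one table $Q$ remains correct. Condition (4) prevents the agent from recovering its losses by trading across phases.

**Lemma 5.** *Suppose an $(n,L,\Gamma)$-ladder exists, $L\le d/(10n)$, and $Ld/K\le(\Gamma/64n)^2$. For every algorithm, there is a communicating instance with $n$ payoffs, at most $d$ cells, and a policy representable with $\kappa=1$ and $J^\pi=\frac12\mathbf 1$, on which*
$$\mathbb E\max_i\sum_{k\le K}\big(\tfrac12-z_k(i)\big)\ge c\,\mathbb E[\ell]\sqrt{dK/L}.$$

**Lemma 6.** *For $K\ge C$ and every $1\le L\le K$, there are ladders with $\mathbb E[\ell]\ge cL$ and:*

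*(a) $n=1$ and $\Gamma=1/L$;*

*(b) $n=2$ and $\Gamma=cL^{-\beta}$, for an absolute constant $\beta\in[1/2,1)$;*

*(c) $n=O(\log^2K)$ and $\Gamma=1/(2n^2\sqrt L)$.*

Write the gap in each case as $\Gamma=c'L^{-\beta}$, with $\beta=1$ in (a) and $\beta=1/2$ in (c). Let $g=(c'/64n)^2$. If $10n\le d\le gK$, then
$$L=\Big\lfloor\min\big\{d/(10n),\ (gK/d)^{1/(1+2\beta)}\big\}\Big\rfloor\ge1$$
satisfies the conditions of Lemma 5, which gives the lower bound $c\sqrt{dKL}$. Use one payoff as the reward and the others as utilities with threshold $1/2$. This yields (a), (b) and (c), with $c_0=\frac1{2+4\beta}-\frac16$ in (b).

If $d>gK$, use only $\lfloor gK\rfloor$ cells, which gives $c\sqrt gK$. The case $d<10n$ arises only in (c), where the claim follows from (a). Further constraints can be added with constant utility $1/2$.

For the last assertion of Theorem 2, use all $n$ payoffs as utilities, and let the reward be one minus their average. The policy $\pi$ remains representable and earns $1/2$. No feasible policy earns more. □

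## Conclusion

The Q-functions of one feasible policy suffice for $\sqrt K$ regret and violation, whatever the size of the state space. Under this assumption, constraints have a polynomial statistical price at intermediate horizons. For unit span, we determined that price up to logarithmic factors when $C\log^2K\le m\le\mathrm{polylog}\,K$, and showed that it is already present for $m=1$.

We have not determined the exact intermediate exponent for a fixed $m\ge1$, or the optimal dependence on $m$, $\kappa$ and $\delta$. Learner C enumerates exponentially many tables, and attaining its rate in polynomial time remains open.

## Supplementary Materials

### Auxiliary Facts

Fix a run with a valid target. Round the table $Q$ in (1) down to $f^*\in\mathcal V^d$, and let $w_k^*(j)=\lambda_k\cdot f^*(j)$. Define
$$\xi_k=w_k^*(j_k)-y_k-\max_{j\in\mathcal A_{k+1}}w_k^*(j).$$
A maximum dominates the average under $\pi$, and the term $1/K$ in $y_k$ covers the rounding. So (1) gives
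$$\mathbb E_k\xi_k\le0,\qquad|y_k|\le2,\qquad|\xi_k|\le3\kappa.\tag{5}$$
Since $\lambda_{k+1}(i)\ge e^{-2\theta}\lambda_k(i)$, consecutive multipliers are within total variation distance $2\theta$. Hence
$$|(\lambda_{k+1}-\lambda_k)\cdot v|\le\gamma\quad\text{for all }v\in[0,\kappa]^n.\tag{6}$$

We use Ville's inequality: a nonnegative supermartingale starting at one ever exceeds $x$ with probability at most $1/x$. Let $I$ be a set of steps whose membership is known when the action is chosen. By (5) and Hoeffding's lemma, $\exp\big(\frac{2\epsilon}{9\kappa^2}\sum_{k\in I,k\le t}(\xi_k-\epsilon)\big)$ is a supermartingale. Thus, except with probability $1/(25dK^3)$,
$$\sum_{k\in I,\,k\le t}(\xi_k-\epsilon)\le H\quad\text{for all }t.\tag{7}$$

Finally, suppose a greedy learner has $0\le w_k\le\kappa$, and $w_{k+1}\ge w_k-\gamma$ at all but $P$ steps. Telescoping $\max_{\mathcal A_{k+1}}w_k-\max_{\mathcal A_k}w_k$ gives
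$$-\sum_{k\le t}y_k\le\sum_{k\le t}\big(w_k(j_k)-Y_k\big)+\gamma K+\kappa(P+1).\tag{8}$$

### Proof of Lemma 4 for Learner A

Apply (7) to the at most $dK$ possible stages. The average of $\xi_k$ over every completed stage is then at most $2\epsilon$.

We show $w_k\ge w_k^*$ by induction. By (6), $w_k^*(j)-\gamma k$ is nonincreasing in $k$. When a stage of $j$ ends, the induction hypothesis gives
$$u_{\rm new}(j)=\operatorname{avg}(Y_k-\gamma k)+2\epsilon\ge\operatorname{avg}\big(w_k^*(j)-\gamma k\big).$$
The right side is at least $w_t^*(j)-\gamma t$ for every later $t$. This proves the claim, and also shows $u(j)\ge-\gamma K$.

A completed stage contributes at most $B(u_{\rm old}-u_{\rm new}+2\epsilon)$ to the sum on the right of (8). These contributions telescope to at most $dB(\kappa+\gamma K)+2\epsilon K$. Incomplete stages contribute at most $3\kappa dB$. There are $P\le K/B$ updates, and $\kappa/B\le\epsilon$. Substituting into (8) gives the bound $E$. □

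### Proof of Lemma 4 for Learner B

Consider a step with label $(j,\zeta,i)$. Let $e=x_k+b(v_k)-\zeta$, so $|e|\le\eta/2$. Then
$$h_\zeta(v_k)=v_k[x_k]+b(v_k)^2/2-b(v_k)e\in[-1/8,2].$$
So $i$ takes at most $5/\eta^2$ values. The number $\zeta$ takes at most $5/\eta$ values, and only one if $m=0$. There are thus at most $P=25d\eta^{-m-2}\le25K$ labels. Apply (7) to the steps of each label.

For any $v$, write $b'=b(v)-b(v_k)$. Direct expansion gives
$$v[x_k]-v_k[x_k]=h_\zeta(v)-h_\zeta(v_k)+b'^2/2+b'e.$$
If $h_\zeta(v)\ge i\eta^2$, the right side is at least $-\eta^2-\eta^2/8$. Multiplying by $\kappa$,
$$h_\zeta(v)\ge i\eta^2\quad\Longrightarrow\quad w_k(j)\le\lambda_k\cdot v+2\epsilon.\tag{9}$$

Suppose the label $(j,\zeta,i)$ is the first to delete a true entry $f^*(j)$. Until then $w_k\ge w_k^*$. By (9) with $v=f^*(j)$, each term of its score is at most $\xi_k-\epsilon$. Its score is then at most $H$ by (7), a contradiction. So true entries are never deleted.

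Once a label causes a deletion, it cannot occur again. Every score is therefore at most $H+3\kappa$, and
$$\sum_{k\le t}\big(w_k(j_k)-Y_k\big)\le P(H+3\kappa)+3\epsilon K.$$
There are at most $P$ deletion steps. At all other steps, (6) gives $w_{k+1}\ge w_k-\gamma$. Now (8) gives the bound $E$. □

### Proof of Lemma 4 for Learner C

*The update is well defined.* The function $\Psi_k$ is convex, homogeneous of degree $-1$, and tends to infinity when a coordinate tends to zero. It therefore has a minimizer on $\{w>0:N_j(w)=1\}$. The subgradient condition gives distributions $a_f$ on the maximizing cells and a multiplier $\nu$ with
$$\sum_f\frac{\mu_k(f)a_f(l)}{w_l^2c_f(l)}=\nu\,(2-\mathbb I\{l=j\}).$$
Multiplying by $w_l$ and summing shows $\nu=\Psi_k(w)$, which proves (2). Also $e_f>0$, because $M\ge6\kappa$.

By (2), every cell is maximizing for some $f$. Hence
$$\frac{\max_lw_l}{\min_lw_l}\le\frac M{M-\kappa}\le1+\frac{1.2\kappa}M.$$
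Let $D=2d-1$. The normalization $N_j(w)=1$ implies $\min_lw_l\le1/D\le\max_lw_l$. It follows that, for any cells $j,j'$,
$$\big|Dw_{j'}(1+w_j-w_{j'})-1\big|\le3\kappa/M.\tag{10}$$

*The potential cannot become small.* Let $\Phi_k$ be the minimum of $\Psi_k(w)N_j(w)$ over $j\in\mathcal A_k$ and $w$. By (5), $\mathbb E_ke_{f^*}\le1$. Since $(1-a+a/e)^{-1}\le1-a+ae$ for $a\in[0,1]$ and $e>0$, the process $1/\mu_k(f^*)$ is a supermartingale. With probability at least $1-K^{-2}$, we therefore have $\mu_k(f^*)\ge K^{-2}$ for all $k$.

Since $\min_lw_l\le1/D$, we have $\Phi_k\ge\mu_k(f^*)D/M$. Taking $w$ constant gives $\Phi_1\le2|\mathcal V|^dD/M$. Thus
$$\log(\Phi_{t+1}/\Phi_1)\ge-\Lambda.\tag{11}$$

*One step.* Let $j=j_k$, and let $j'$ maximize $w_l$ over $l\in\mathcal A_{k+1}$. Consider $f$ with $a_f(j)>0$, and put $c'=\min_{l\in\mathcal A_{k+1}}c_f(l)$. Because $j$ minimizes $w_lc_f(l)$, we have $c_f(j)/c'\le w_{j'}/w_j$. Also $|1/(c'-y_k)-1/M|\le6\kappa/M^2$. Hence
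$$\frac1{e_f}=\frac{c_f(j)}{c'}\Big(1+\frac{y_k}{c'-y_k}\Big)\le\frac{w_{j'}}{w_j}(1+x),\qquad x=\frac{y_k}M+\frac{12\kappa}{M^2}.$$

By (2) with $l=j$, updating the weights multiplies $\Psi_k(w)$ by at most $1-w_j+w_{j'}(1+x)$. By (6), updating $\lambda_k$ multiplies it by at most $1+2\gamma/M$. The pair $(j',w)$ is available at the next step, and $N_{j'}(w)=1+w_j-w_{j'}$. Since $(1+w_{j'}-w_j)(1+w_j-w_{j'})\le1$,
$$\frac{\Phi_{k+1}}{\Phi_k}\le\big(1+xw_{j'}(1+w_j-w_{j'})\big)\Big(1+\frac{2\gamma}M\Big).$$
Using (10) and $|x|\le4/M$,
$$\log\frac{\Phi_{k+1}}{\Phi_k}\le\frac1D\Big(\frac{y_k}M+\frac{24\kappa}{M^2}\Big)+\frac{2\gamma}M.$$
Summing and applying (11) gives $-\sum_{k\le t}y_k\le DM\Lambda+24\kappa K/M+2D\gamma K\le E$. □

### Proof of Lemma 5

Draw a ladder and divide its vectors $q_i$ by $64n$. Set
$$\epsilon=\sqrt{Ld/K}\le\Gamma/(64n),\qquad T=\lfloor d/(1536\epsilon^2)\rfloor.$$
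For $k>\ell$, define $q_k=q_\ell-\epsilon\mathbf 1$. All differences of these vectors have sup norm at most $1/(16n)$, and
$$\lambda_i\cdot(q_k-q_i)\le-\epsilon\quad\text{whenever }i\le\ell\text{ and }k>i.\tag{12}$$
Independently, put $\lfloor d/2\rfloor$ *arms* in a uniformly random order $a_1,a_2,\dots$, and let $X_i=\{a_k:k\ge i\}$. Since $d\ge10nL$, we have $|X_i|\ge\max\{4,d/3\}$ for $i\le L$. Below, payoffs are centered by subtracting $\frac12\mathbf 1$.

*The instance.* There are $\ell$ phases. Phase $i$ uses two kinds of steps.

- At an *arm step*, the agent selects an arm in $X_i$. Its cell is that arm, and its payoff is zero. A sign $\sigma\in\{\pm1\}$ is then drawn, with mean $0$ if the arm is $a_i$ and mean $-8\epsilon$ otherwise.
- At a *trade step*, the agent sees $\sigma$ and selects a coordinate $l$ and a bit $b\in\{0,1\}$. Its cell is $(i,\sigma,l,b)$. With $\mathbf e_l$ the unit vector, its payoff is
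$$\tfrac18\big(\mathbf e_l+(\sigma-\lambda_i(l)-b)\mathbf 1\big).\tag{13}$$

A phase opens with one trade step whose sign has mean $1/2$. It continues with $T$ rounds, each an arm step followed by a trade step. After phase $\ell$ come $K$ idle steps, which share one cell and have payoff zero, and then phase 1 begins again. The process starts at the last idle step.

The state records the position in this schedule and, at a trade step, the sign and the preceding arm, if any. This is a finite communicating MDP with at most $\lfloor d/2\rfloor+4nL+1\le d$ cells. Since $1+L(2T+1)\le K$, each phase is played exactly once within the horizon.

*A representable policy.* Let $\|v\|_\infty\le1/(16n)$, and suppose the sign at a trade step of phase $i$ has mean $\bar\sigma$ with
$$0\le\bar\sigma-8\lambda_i\cdot v\le1.\tag{14}$$
Let $\bar v$ be the average coordinate of $v$. Choose $l$ with probability $1/n+8(v(l)-\bar v)$, and choose $b$ with mean $\bar\sigma-8\lambda_i\cdot v$. By (13), the expected payoff is exactly $v$. We say that this choice *delivers* $v$.

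The policy $\pi$ plays $a_i$ at the arm steps of phase $i$. After arm $a_k$, it delivers $q_k-q_i$. Condition (14) holds trivially for $k=i$, and by (12) for $k>i$. At the opening of phase $i$, it delivers $q_{i-1}-q_i$, where $q_0=q_\ell$. Here (14) holds because $\bar\sigma=1/2$. Define
$$Q(a_k)=q_k,\qquad Q(i,\sigma,l,b)=q_i+\text{payoff (13)},\qquad Q(\text{idle})=q_\ell.$$
Under $\pi$, the expected next value of $Q$ is $q_k$ after arm $a_k$, $q_i$ after any trade step of phase $i$, and $q_\ell$ after an idle step. This verifies (1) with $J^\pi=\frac12\mathbf 1$. All entries of $Q$ lie in $[-\frac12,\frac12]$, so adding $\frac12$ gives $\kappa=1$.

*The loss in one phase.* Condition on the ladder, on $a_1,\dots,a_{i-1}$, and on the history before phase $i$. Then $a_i$ is uniform on $X_i$. We apply the change of measure of (Auer et al. 2002).

Let $T_a$ count the plays of arm $a$ in this phase. Let $\mathbb E_a$ refer to the case $a_i=a$, and $\mathbb E_0$ to the experiment in which every arm has sign mean $-8\epsilon$. The KL divergence from the latter experiment to the former is at most $64\epsilon^2\mathbb E_0T_a$. Pinsker's and Jensen's inequalities give
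$$\frac1{|X_i|}\sum_{a\in X_i}\mathbb E_aT_a\le\frac T{|X_i|}+T\sqrt{\frac{32\epsilon^2T}{|X_i|}}\le\frac T2.$$

Let $S_i$ be the total centered payoff of phase $i$. The inner product of (13) with $\lambda_i$ is at most $\sigma/8$. So the conditional mean of $\lambda_i\cdot S_i$ is at most
$$1/16-\epsilon T/2\le-\epsilon T/4.$$
The last inequality holds because $d\ge10$ and $\epsilon\le1/64$ imply $\epsilon T\ge1/4$.

*The losses add up.* On $\{\ell\ge i\}$, the vector $S_i$ is determined by $\lambda_1,\dots,\lambda_i$ and randomness independent of the ladder. Thus (4) gives
$$\mathbb E\max_l\Big(-\sum_{i\le\ell}S_i(l)\Big)\ge-\mathbb E\sum_{i\le\ell}\lambda_\infty\cdot S_i=-\mathbb E\sum_{i\le\ell}\lambda_i\cdot S_i\ge\frac{\epsilon T}4\,\mathbb E[\ell].$$
Since $\epsilon T\ge c\sqrt{dK/L}$, some realization of the ladder and the arm order has the claimed loss. □

### Proof of Lemma 6

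For **(a)**, take $\ell=L$, $\lambda_i=\lambda_\infty=1$ and $q_i=-i/L$.

For the other parts, map $x\in[-1,1]^D$ to the probability vector $\lambda(x)=(\mathbf 1+x,\mathbf 1-x)/(2D)$ in dimension $n=2D$. An affine function $f(x)=f(0)+b\cdot x$ equals $\lambda(x)\cdot q$ for
$$q=\big(f(0)\mathbf 1+Db,\ f(0)\mathbf 1-Db\big).\tag{15}$$
It therefore suffices to find a martingale in the cube, points $x_i$ on it chosen at stopping times, and suitably bounded affine functions with $f_i(x_i)\ge f_k(x_i)+\Gamma$ for $i<k$. Optional stopping then gives (4).

**(c) Many constraints.** The construction uses the tendency of a high-dimensional random walk to stay outside the convex hull of its past (Eldan 2014; Tikhomirov and Youssef 2017). We prove the estimate we need.

Let $D=\lceil C\log^2K\rceil$, and let $\chi_1,\chi_2,\dots$ be independent and uniform on $\{\pm1\}^D$. Put
$$G_k=\sum_{t\le k}\chi_t,\qquad b_k=\sum_{t\le k}\frac{\chi_t}{\sqrt{k-t+1}}.$$
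Call $k$ *good* if $\|G_k\|_\infty\le D\sqrt L$, $\|b_k\|_\infty\le D$, and $b_k\cdot(G_k-G_i)\ge D/2$ for all $i<k$. Index 1 is always good.

The inner product is a sum of $D$ independent terms, each with mean at least $\sqrt{k-i}$. Each term is a product of two sub-Gaussian variables, so its sub-exponential norm is at most $v=O(\sqrt{(k-i)\log K})$. Bernstein's inequality bounds the probability of a deviation $Dt$ of such a sum by $2\exp(-cD\min\{t^2/v^2,t/v\})$ (Vershynin 2018, Lemma 2.7.7 and Theorem 2.8.1). For $t=\sqrt{k-i}/2$, this is at most $2\exp(-c'D/\log K)$. Hoeffding's inequality handles the two norm conditions. For large $C$, a union bound shows that all $k\le L$ are good with probability at least $1/2$.

Let $\ell$ be the number of indices before the first bad one, capped at $L$. Define
$$x_k=\frac{G_k}{2D\sqrt L},\qquad f_k(x)=\frac{b_k\cdot(x-x_k)}{2D^2}.$$
The martingale $x_k$, stopped at $\min\{\ell+1,L\}$, stays in the cube. For $k\le\ell$, the vector (15) lies in $[-1,1]^n$. For $i<k\le\ell$, we have $f_i(x_i)=0$ and
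$$f_k(x_i)\le-\frac1{8D^2\sqrt L}=-\frac1{2n^2\sqrt L}.$$

**(b) One constraint.** Here $D=1$. We repeatedly lower a convex function at the position of a martingale. The aim is to make the total decrease at that position large while the function stays bounded. Fix
$$\omega=10^{-3},\qquad\alpha=\omega^2/3,\qquad h=10^{-12},\qquad\psi(x)=\max\{1-x^2,0\}^3.$$
The function $\psi$ is $C^2$, $|\psi''|\le6$, and $\psi''$ is $48$-Lipschitz.

An *excavation* is a process with a position $x\in[-1,1]$ and a function $u:\mathbb R\to[-\alpha/2,0]$, starting from $x=0$ and $u=0$. It performs an almost surely finite sequence of operations of two kinds. A *move* is a martingale step of $x$. A *cut* replaces $u$ by a function that is nowhere larger, and its *depth* is the decrease at the current position. At all times, $u$ must vanish outside $[-3/2,3/2]$ and $y\mapsto y^2+u(y)$ must be convex. The process ends at $x=\pm1$. Some cuts are designated as *counted*.

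We construct excavations of order $\nu=0,1,\dots$ and write $W_\nu$ for their total counted depth. Order 0 makes one counted cut to $-\alpha\psi/2$ and then moves to $\pm1$.

*Step 1: the recursion.* Order $\nu+1$ follows a simple random walk $X_t$ on $h\mathbb Z$, starting at $0$. Each step of the walk is generated by a rescaled excavation of order $\nu$. Define the *occupation* of an interval before time $t$ as $h^2$ times the number of visits to it. Let $\tau$ be the first time at which $|X_t|=1$ or some open interval of length $2\omega$ has occupation $1/2$. This value is reached without overshoot because $h^{-2}/2$ is an integer. Covering $[-1,1]$ by such intervals shows $h^2\tau\le1/\omega$. For $t\le\tau$, put
$$u_t(y)=-\alpha h^2\sum_{t'<t}\psi\Big(\frac{y-X_{t'}}\omega\Big),\qquad F_t(y)=y^2+u_t(y).$$
The occupation bound gives
$$u_t\ge-\alpha/2,\qquad F_t''/2\in[1/2,3/2],\qquad F_t''/2\text{ is }(4/\omega)\text{-Lipschitz}.\tag{16}$$

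For $t<\tau$, let $c_t$ be the minimum of $F_t''/2$ on $I_t=[X_t-2h,X_t+2h]$. Run an independent excavation $(\tilde x,\tilde u)$ of order $\nu$, embedded as
$$x=X_t+h\tilde x,\qquad u(y)=u_t(y)+c_th^2\,\tilde u\big((y-X_t)/h\big).$$
Its counted cuts remain counted. It ends at $X_{t+1}=X_t\pm h$, with equal probabilities. Then make an uncounted cut to $u_{t+1}$. After time $\tau$, continue the walk to $\pm1$ without cuts.

We check that this is an excavation. The function $F_t(y)-c_t(y-X_t)^2$ is convex on $I_t$, so $y^2+u(y)$ is convex there. It equals $F_t$ outside a closed interval in the interior of $I_t$, so it is convex on $\mathbb R$. On $I_t$,
$$u_t-u_{t+1}\ge\alpha h^2\psi(2h/\omega)\ge\tfrac34\alpha h^2\ge c_th^2\alpha/2.$$
Hence $u\ge u_{t+1}\ge-\alpha/2$ throughout, and the uncounted cut is allowed. The support condition is immediate.

*Step 2: each order gains a constant factor.* We have
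$$W_{\nu+1}=\sum_{t<\tau}c_th^2W^{(t)},$$
where $W^{(t)}$ is a copy of $W_\nu$ independent of the past. Thus $\mathbb EW_\nu=\frac\alpha2a^\nu$, where $a=\mathbb E\sum_{t<\tau}c_th^2$ does not depend on $\nu$. We claim that $a\ge1+\alpha/8$.

By Taylor's theorem and (16), the conditional mean of $F_t(X_{t+1})-F_t(X_t)$ is at most $h^2(c_t+12h/\omega)$. On the other hand, telescoping gives
$$\sum_{t<\tau}\big(F_t(X_{t+1})-F_t(X_t)\big)=F_\tau(X_\tau)+\alpha\psi(h/\omega)h^2\tau\ge X_\tau^2-\frac\alpha2+\frac{3\alpha}4h^2\tau.$$
Optional stopping gives $\mu:=\mathbb EX_\tau^2=\mathbb E[h^2\tau]\le1$. Therefore
$$a\ge\mu(1+3\alpha/4)-\alpha/2-12h/\omega.\tag{17}$$

We now show that $\mu$ is close to one. From any starting point, the expected number of visits to a site before the walk hits $\pm1$ is at most $1/h$. So an interval of length $4\omega$ has expected occupation at most $5\omega$. By Markov's inequality, its occupation reaches $10\omega$ with probability at most $1/2$. By the strong Markov property, it reaches $1/2$ with probability at most $2^{-\lfloor1/(22\omega)\rfloor}=2^{-45}$.

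There is a family of $1002$ intervals of length $4\omega$ such that every subinterval of $[-1,1]$ of length $2\omega$ lies in one of them. Hence
$$\mu\ge\Pr(|X_\tau|=1)\ge1-1002\cdot2^{-45}\ge1-\alpha/20.$$
Also $12h/\omega\le\alpha/20$. Now (17) proves the claim. By (16), we also have $a\le3/2$.

*Step 3: the gain occurs with constant probability.* Let $\hat W_\nu=W_\nu/\mathbb EW_\nu$. Then
$$a\hat W_{\nu+1}=\sum_{t<\tau}c_th^2(\hat W^{(t)}-1)+\sum_{t<\tau}c_th^2.$$
The first sum consists of martingale differences, and the second is at most $3/(2\omega)$. So
$$\|\hat W_{\nu+1}\|_2\le\tfrac32h\|\hat W_\nu\|_2+\tfrac3{2\omega},$$
and $\|\hat W_\nu\|_2\le2/\omega$ for all $\nu$. The Paley–Zygmund inequality gives $\Pr(\hat W_\nu\ge1/2)\ge\omega^2/16$.

*Step 4: the ladder.* Every counted cut of order $\nu$ has depth at least $\Gamma_\nu=\frac\alpha2(h^2/2)^\nu$. Split a counted cut of depth $v$ into $\lfloor v/\Gamma_\nu\rfloor$ equal pieces by interpolating linearly between the old and new functions. Convexity is preserved, and each piece has depth at least $\Gamma_\nu$. There are at least $W_\nu/(2\Gamma_\nu)$ pieces. With probability at least $\omega^2/16$, this is at least
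$$L_\nu=\tfrac14(2a/h^2)^\nu.$$

Choose the least $\nu$ with $L_\nu\ge L$, and let $\ell$ be the number of pieces, capped at $L$. Let $x_i$ be the position at piece $i$. Let $f_i$ be a supporting line of $y^2+u(y)$ at $x_i$, taken just before that piece. Since $u$ only decreases,
$$f_k(x_i)\le f_i(x_i)-\Gamma_\nu\quad\text{for }k>i.$$
The convex function equals $4$ at $\pm2$ and is at least $-1$. So $f_i$ has slope at most $5$ in absolute value, and $|f_i(0)|\le6$. Dividing by $11$ and applying (15) gives a ladder with $\mathbb E[\ell]\ge\omega^2L/16$ and gap $\Gamma_\nu/11$. Finally,
$$\Gamma_\nu=\frac\alpha2(4L_\nu)^{-\beta}\ge cL^{-\beta},\qquad\beta=\frac{\log(2/h^2)}{\log(2a/h^2)}\in[1/2,1).\qquad\square$$
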